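# THE ISOTONIC REGRESSION PROBLEM AND ITS DUAL BY INDUCTION ON THE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Estimation under order restrictions leads repeatedly to one least squares problem [cf. Ayer, Brunk, Ewing, Reid, Silverman (1955), Brunk (1955), van Eeden (1957)]. Let $\preceq$ be a partial ordering on $\Omega=\{1,\dots,k\}$, and let $g$ and $w>0$ be given functions on $\Omega$. The problem is

$$
\text{Minimize}\ \sum_{i=1}^k (g_i-x_i)^2w_i\qquad\text{Subject to}\ \ x_i\le x_j\ \text{ when } i\preceq j. \tag{1.1}
$$

Its solution $g^*$ is the isotonic regression of $g$. Write $K$ for the cone of functions satisfying the constraints, $(x,y)=\sum x_iy_iw_i$ for the inner product, and

$$K^*=\{h \mid (h,x)\le 0\ \text{ for all } x\in K\}$$

for the dual cone. Barlow and Brunk (1970) showed that $g^*$ settles two whole families of problems:

$$
\text{Minimize}\ \ F(x)=\sum_{i=1}^k[\Phi(x_i)-g_ix_i]w_i\qquad\text{Subject to}\ \ x\in K, \tag{I}
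$$

$$
\text{Minimize}\ \ S(y)=\sum_{i=1}^k\Theta(y_i)w_i\qquad\text{Subject to}\ \ g-y\in K^*. \tag{II}
$$

If $\Phi$ is convex with derivative $\phi$, and the values of $g$ lie in the domain of $\phi^{-1}$, then $\phi^{-1}(g^*)$ solves (I). If $\Theta$ is convex with a finite derivative on an interval containing the values of $g$, then $g^*$ itself solves (II). These are their Theorems 3.1 and 3.4.

Their proofs end with a short tangent line computation. It rests on four properties of $g^*$, for which they refer to Brunk (1965): existence, the Kuhn–Tucker conditions, a bound on the range, and orthogonality of $g-g^*$ to every function of $g^*$ [see also Robertson, Wright and Dykstra (1988), Chapter 1]. Other treatments use network flows and majorization [Veinott (1971)], submodular functions [Fujishige (1980), Schoot Uiterkamp (2022)], or a mixture of threshold losses [Jordan, Mühlemann and Ziegel (2019)].

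We prove both theorems without assuming any property of $g^*$. When the constraints are equations, (I) is a termwise minimization and (II) is Jensen's inequality. One induction, given in Section 2, passes from equations to inequalities. It uses only the fact that a segment with ends on opposite sides of a hyperplane meets the hyperplane.

The saving is in what must be established before the last step: this induction replaces the preparatory theory. There is no compactness argument, no analysis of the level sets of $g^*$, and no appeal to a duality theorem. The function $\Theta$ is never differentiated, so the hypothesis on its derivative disappears.

The inductive step, which drops one restriction and makes it an equation if it is then violated, goes back to van Eeden (1957), who used it to compute ordered maximum likelihood estimates. Reading (II) as a flow problem is also classical [cf. Veinott (1971)]. What we add is to take the step for all objective functions at once, and to take it on the flows as well as on the order restrictions. Section 3 contains the two theorems, and Section 4 two consequences.

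## 2. PROPERTIES OF BLOCK AVERAGES AND COMMON MINIMIZERS

A convex function given on an interval is taken to be $+\infty$ elsewhere.

Let $E$ be the set of pairs $e=(i,j)$ with $i\preceq j$ and $i\ne j$. For $J\subset E$, the *blocks* of $J$ are the connected components of the undirected graph with vertex set $\Omega$ and edge set $J$. Let $y^J$ be obtained from $y$ by replacing it on each block by its weighted mean there. Summing block by block gives

$$
(y^J,x)=(y,x)\qquad\text{if } x \text{ is constant on the blocks of } J, \tag{2.1}
$$

and Jensen's inequality on each block gives

$$
S(y^J)\le S(y)\qquad\text{for every convex }\Theta. \tag{2.2}
$$

The following lemma does not involve the ordering; in it, $E$ may be any finite set.

**Lemma 2.1:**

*Let $\ell_e$ $(e\in E)$ be linear functions on a real vector space $V$, and let $\mathcal F$ be a family of convex functions on $V$. For each $J\subset E$ and $f\in\mathcal F$, suppose that $z(f,J)$ minimizes $f$ subject to $\ell_e=0$ $(e\in J)$. Suppose also that, for fixed $J$ and $e$, the number $\ell_e(z(f,J))$ is never positive for one $f$ and negative for another.*

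*Then there is a single $J$ such that, for every $f\in\mathcal F$, the point $z(f,J)$ minimizes $f$ subject to $\ell_e\ge0$ $(e\in E)$.*

**Proof:**

We use induction on $|E|$, the case $E=\emptyset$ being trivial. Fix $e\in E$. Apply the inductive hypothesis to the other inequalities twice: on $V$, obtaining a set $J_0\not\ni e$, and on the subspace $\ell_e=0$, obtaining a set $J_1\ni e$.

If $\ell_e(z(f,J_0))\ge0$ for all $f$, then $J_0$ serves.

Otherwise $\ell_e(z(f,J_0))\le0$ for all $f$. Let $x$ satisfy all the inequalities. The segment from $x$ to $z(f,J_0)$ contains a point $x'$ with $\ell_e(x')=0$, and $x'$ satisfies the other inequalities because both ends do. Since $f(z(f,J_0))\le f(x)$, convexity gives $f(x')\le f(x)$. Hence $f(z(f,J_1))\le f(x')\le f(x)$, and $J_1$ serves. ||

## 3. THE PRIMAL AND DUAL THEOREMS

### The Primal Problem

Let $\Phi$ be convex and finite on an interval. As usual, $\phi^{-1}(s)$ denotes a point at which $\Phi$ has a supporting line of slope $s$, that is, a minimizer of $\Phi(t)-st$. Any fixed choice is allowed. The slopes of the supporting lines increase with $t$ and leave no gaps, so $\phi^{-1}$ is nondecreasing and its domain is an interval.

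**Theorem 3.1:** [Barlow and Brunk, Theorem 3.1]

*Let $\Phi$ be convex and finite on an interval, and let the values of $g$ lie in the domain of $\phi^{-1}$. Then $g^*$ exists and $\phi^{-1}(g^*)$ solves (I). The solution is unique if $\Phi$ is strictly convex.*

**Proof:**

Let $Q$ be the function $F$ for $\Phi(t)=t^2/2$, so that minimizing $Q$ on $K$ is problem (1.1). Take $\mathcal F=\{F,Q\}$ and $\ell_e(x)=x_j-x_i$ for $e=(i,j)$.

The equations $\ell_e(x)=0$ $(e\in J)$ say that $x$ is constant on the blocks of $J$. For such $x$, (2.1) allows us to replace $g$ by $g^J$ in $F$ and $Q$. The two sums are then minimized term by term by

$$z(F,J)=\phi^{-1}(g^J),\qquad z(Q,J)=g^J,$$

which are defined and constant on the blocks. Since $\phi^{-1}$ is nondecreasing, no $\ell_e$ has opposite signs at these two points.

Lemma 2.1 therefore gives one $J$ for which $g^J$ solves (1.1) and $\phi^{-1}(g^J)$ solves (I). Uniqueness, here and in (1.1), holds because a strictly convex function has at most one minimizer on a convex set. ||

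### The Dual Problem

**Theorem 3.2:** [Barlow and Brunk, Theorem 3.4, without the hypothesis on the derivative]

*Let $\Theta$ be convex and finite on an interval containing the values of $g$. Then $g^*$ solves (II). The solution is unique if $\Theta$ is strictly convex.*

**Proof:**

For $e=(i,j)$, define $d_e$ by $(d_e,x)=x_j-x_i$ for all $x$, and put

$$y(\lambda)=g+\sum_{e\in E}\lambda_ed_e,\qquad Y=\{y(\lambda)\mid \lambda\ge0\}.$$

If $y_iw_i$ is regarded as the mass at $i$, then $y(\lambda)$ results from $g$ by shipping mass $\lambda_e$ from $i$ to $j$ for each $e=(i,j)$.

*One block average minimizes every $S$ on $Y$.* Suppose $\lambda_e=0$ for $e\notin J$, while the other $\lambda_e$ may have either sign. Mass can then be redistributed at will within each block of $J$, and none leaves a block. So $y(\lambda)^J=g^J$ for all such $\lambda$, and $y(\lambda)=g^J$ for one of them. By (2.2), this one minimizes $S(y(\lambda))$ for every convex $\Theta$. Apply Lemma 2.1 to the functions $S(y(\lambda))$, with $\ell_e(\lambda)=\lambda_e$ and the equations indexed by $E\setminus J$. The sign condition holds because the minimizers do not depend on $\Theta$. We obtain a point $u=g^J\in Y$ that minimizes every $S$ on $Y$.

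It remains to recognize $u$ and $Y$, and for this only $\Theta(t)=t^2$ is needed. By the definition of $d_e$,

$$
(y-g,x)\ge0\qquad\text{for } y\in Y,\ x\in K. \tag{3.1}
$$

*The point $u$ is $g^*$.* Since $u+\varepsilon d_e\in Y$, we have $\|u+\varepsilon d_e\|^2\ge\|u\|^2$ for all $\varepsilon>0$. Hence $(u,d_e)\ge0$ for all $e$, that is, $u\in K$. Also $(u-g,u)=0$ by (2.1). So for $x\in K$, by (3.1),

$$\|g-x\|^2=\|g-u\|^2+\|u-x\|^2+2(u-g,x)\ \ge\ \|g-u\|^2 .$$

*The set $Y$ is the feasible set of (II).* Every point of $Y$ is feasible by (3.1). Conversely, let $h=g-y\in K^*$. Then $\|h-x\|^2\ge\|h\|^2$ for $x\in K$, so $h^*=0$. We have just shown that $g^*\in Y$, whatever $g$ may be. With $h$ in place of $g$, this reads $0=h+\sum\lambda_ed_e$ for some $\lambda\ge0$. Thus $y=y(\lambda)\in Y$.

Finally, the minimum is finite because $g\in Y$, so strict convexity gives uniqueness. ||

**Remark:**

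The two identifications are special cases of the decomposition theorem of Moreau (1962) and of Farkas' lemma. They have been proved here so that neither result need be quoted. The independence of the solution from $\Theta$ is already established in the first step.

## 4. APPLICATIONS

### The Min Max Formula

Barlow and Brunk state their Theorem 3.1 together with the classical formula [cf. Brunk (1955)]

$$
g_i^*=\min_{L\ni i}\ \max_{U\ni i}\ \operatorname{Av}(U\cap L). \tag{4.1}
$$

Here $L$ and $U$ range over the lower and upper sets of $\Omega$, and $\operatorname{Av}$ is the weighted mean of $g$. The formula was not used above, but it follows quickly.

Since $g^*$ is a block average, $g-g^*$ has weighted sum zero on each level set of $g^*$. Since $g-g^*\in K^*$, its weighted sum on each upper set is at most zero. Put $c=g_i^*$, $L_0=\{g^*\le c\}$ and $U_0=\{g^*\ge c\}$.

For an upper set $U\ni i$, the set $U\cup\{g^*>c\}$ is also upper. So the weighted sum of $g-g^*$ on $U\cap L_0$ is at most zero, and $\operatorname{Av}(U\cap L_0)\le c$. Symmetrically, $\operatorname{Av}(U_0\cap L)\ge c$ for every lower set $L\ni i$. These two bounds give (4.1).

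### Production Costs

Let $w\equiv1$, let $K$ be the cone of nonincreasing vectors, and let $g_i\ge0$ be the demand in period $i$. The constraint in (II) then says that cumulative production never falls below cumulative demand, and that the totals agree. This is the planning problem that Barlow and Brunk attribute to Veinott. Theorem 3.2 covers costs such as $\Theta(t)=t\log t$ on $[0,\infty)$ even when some demands vanish, although the derivative is infinite at $0$.

The proof that $g^*$ is a minimizer used only the convexity of $S$ and (2.2). When $w\equiv1$, both hold for every symmetric convex function of $y$, because $y^J$ is an average of permutations of $y$. The plan $g^*$ therefore minimizes all such costs, including the peak output $\max_i y_i$, in agreement with Veinott (1971).
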